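\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cc}{\mathbb{C}_{\rm cut}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\hgam}{\hat{\boldsymbol{\gamma}}}
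\newcommand{\hkap}{\hat{\boldsymbol{\kappa}}}
\newcommand{\Al}{\boldsymbol{\alpha}}
\newcommand{\Be}{\boldsymbol{\beta}}
\newcommand{\bQ}{\bm{Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Monotonicity and optimal bounds of block Gauss-type quadrature for computing $B^T(A+sI)^{-1}B$ at complex shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of the transfer function $B^T(A+sI)^{-1}B$ by $m$ steps of the block Lanczos algorithm, in exact arithmetic and without deflation. Here $A\in\RR^{n\times n}$ is symmetric positive definite (s.p.d.) and $B\in\RR^{n\times p}$. Zimmerling, Druskin and Simoncini proved that for real $s>0$ the block Gauss and Gauss-Radau rules are monotone two-sided bounds, so that their difference bounds the error. They observed similar behavior numerically for imaginary $s$.

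We extend the monotone two-sided bounds to all $s\in\CC\setminus(-\infty,0]$ and find the best possible error bound there. For $n\ge(m+2)p$ we compute the exact spectral-norm diameter of the set of values that are compatible with the Lanczos output. For $\re s\ge0$ it is the reciprocal of the Crawford number of a $p\times p$ matrix given by a short recurrence. An explicit rule has worst-case error equal to half of this diameter, and is therefore optimal. We also compute the exact worst-case error of the block Gauss rule. The Gauss-Radau difference cannot replace these bounds: for $p=2$ and every nonreal $s$, it can underestimate the error by an arbitrary factor for arbitrarily many consecutive steps.
\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Given an s.p.d. matrix $A\in\RR^{n\times n}$ and a block $B\in\RR^{n\times p}$ with orthonormal columns, we consider the multiple-input multiple-output transfer function
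\[
\F(s)=B^T(A+sI)^{-1}B,\qquad s\in\Cc:=\CC\setminus(-\infty,0].
\]
After $m$ block Lanczos steps one knows the block Gauss rule $\F_m$ and the block Gauss-Radau rule $\tF_{m+1}$ with $p$ nodes at zero. We ask how accurately these steps determine $\F(s)$. Nonreal shifts matter in applications, since frequency responses are evaluated on the imaginary axis and time domain responses on contours around the negative axis.

For real shifts, quadrature bounds have a long history \cite{GM10,LRW08}. In the block case Zimmerling, Druskin and Simoncini \cite[Theorem~1 and Proposition~3]{ZDS} proved the Loewner inequalities
\begin{equation}\label{eq:ZDS}
\F_{m-1}(s)<\F_m(s)<\F(s)<\tF_{m+1}(s)<\tF_m(s),\qquad s>0,
\end{equation}
and deduced the stopping criterion
\begin{equation}\label{eq:gap}
\|\F(s)-\F_m(s)\|<\|\tF_m(s)-\F_m(s)\|,\qquad s>0.
\end{equation}
They also proposed the average $\hF_m=\frac12(\F_m+\tF_{m+1})$ as an improved approximation. In their experiments at imaginary shifts the error still decayed monotonically and \eqref{eq:gap} still held, but this was left unproved. The later block Gauss-Radau bounds of Meurant and Tich\'y \cite{MT25} concern $A^{-1}$, and the two-sided bounds of Zimmerling and Druskin \cite{ZD26} are again for $s>0$. At complex shifts, Xu and Chen \cite[Section~2.1]{XC24} bound the error by the squared residual norm divided by the distance from $-s$ to a set that contains the spectrum.

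For $p=1$ the complex case is classical. The possible values of $\F(s)$ fill a lens, which yields best possible truncation bounds \cite{HP66,Baker69}. For $p>1$ the values lie in Weyl matrix balls \cite{Kov83,FKKM21}, and these have recently been used as computable enclosures \cite{AJO25}. For Hermitian moment problems on a half-line or an interval, the set of values has been described as an intersection of two matrix balls \cite{FKM,HFKM}. Such a description does not by itself give the size of the set in norm or a best approximation to it. To our knowledge, neither has been determined before for $p>1$ and nonreal $s$.

In this paper we determine both. The starting point is that $\tF_{m+1}-\F_m=(U^TV)^{-1}$ for two $p\times p$ matrix polynomials $U,V$ in $s$, whereas the error is governed by $U^HV$. The two products agree for real $s$ and have the same modulus for $p=1$. Otherwise they can behave very differently. In exact arithmetic and without deflation, we prove the following.
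\begin{itemize}
\item The chain \eqref{eq:ZDS} is the real case of a chain of strictly monotone two-sided bounds that holds on all of $\Cc$ (Theorem~\ref{thm:chain}). This step uses Weyl's classical idea of nested disks.
\item Our main result, Theorem~\ref{thm:main}, gives a rule $\cG_m$ and computable numbers $d_m,\eta_m$ with $\|\F-\cG_m\|\le d_m/2$ and $\|\F-\F_m\|\le\eta_m$, where $d_m$ decreases strictly with $m$. If $n\ge(m+2)p$, both bounds are best possible for every shift and every Lanczos output, and no other rule has a smaller worst-case error than $\cG_m$.
\item For $p=2$ and every nonreal $s$, both \eqref{eq:gap} and the monotone decay of the error norms can fail by an arbitrary factor (Theorem~\ref{thm:counter}). For $\re s\ge0$ analogous statements do hold if errors are compared through generalized eigenvalues (Proposition~\ref{prop:pencil}).
\end{itemize}

Section~\ref{sec:frac} describes the values that are compatible with the Lanczos output. The two-sided bounds are proved in section~\ref{sec:two} and the optimal bounds in section~\ref{sec:opt}. Section~\ref{sec:GR} returns to the Gauss and Gauss-Radau rules and contains the counterexamples. Appendix~\ref{sec:app} gives the optimal rule when an upper bound for the spectrum is also known.

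\subsection{Notation}
The norm $\|\cdot\|$ is the Euclidean or spectral norm, $M^H$ is the conjugate transpose, and inequalities between Hermitian matrices refer to the Loewner order. The block column $E_k$ has $I_p$ in position $k$ and zeros elsewhere. Real and imaginary parts of matrices are taken entrywise. ``Symmetric'' means $M=M^T$ also for complex $M$; in that case $\re M$ is the Hermitian part of $M$. We usually omit the argument $s$.

For $s\in\Cc$ we put
\[
\Sigma_s=\{t_0+t_1s:\ t_0,t_1\ge0\},\qquad
\fS_s=\{W_0+sW_1:\ W_0,W_1\in\RR^{p\times p},\ W_0>0,\ W_1\ge0\}.
\]
The sector $\Sigma_s$ has opening less than $\pi$, so a sum of its elements vanishes only if every term does. For $H\in\CC^{p\times p}$ the set
\[
\Omega_s(H)=\{v^HHv+\sigma:\ v\in\CC^p,\ \|v\|=1,\ \sigma\in\Sigma_s\}
\]
is closed, and it is convex by the Toeplitz-Hausdorff theorem. We write $h_s(H)$ for its point of least modulus and set $c_s(H)=|h_s(H)|$. If $\re s\ge0$ and the numerical range of $H$ lies in $\Sigma_s$, then adding $\sigma$ cannot decrease the modulus. In that case $c_s(H)=\min_{\|v\|=1}|v^HHv|$ is the Crawford number of $H$.

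\section{Block quadratures and terminated matrix S-fractions}\label{sec:frac}

Throughout, we assume that $m$ block Lanczos steps started at $Q_1=B$ are performed in exact arithmetic and that the subdiagonal blocks $\Be_2,\dots,\Be_{m+1}$ are nonsingular. Thus
\[
A\bQ_m=\bQ_mT_m+Q_{m+1}\Be_{m+1}E_m^T,
\]
where $\bQ_{m+1}=[Q_1,\dots,Q_{m+1}]$ has orthonormal columns and $T_m$ is s.p.d. and block tridiagonal, with diagonal blocks $\Al_j$. The two quadrature rules are $\F_m=E_1^T(T_m+sI)^{-1}E_1$ and $\tF_{m+1}=E_1^T(\tilde T_{m+1}+sI)^{-1}E_1$, where
\[
\tilde T_{m+1}=\begin{pmatrix}T_m&E_m\Be_{m+1}^T\\ \Be_{m+1}E_m^T&\Be_{m+1}E_m^TT_m^{-1}E_m\Be_{m+1}^T\end{pmatrix}.
\]
We allow $m=0$, with $\F_0=0$ and $\tilde T_1=0$.

We use the following form of the block $LDL^T$ factorization \cite[Lemma~1 and section~4]{ZDS}. From $T_m$ and $\Be_{m+1}$ one computes s.p.d. matrices $\gam_1,\dots,\gam_m$ and a real nonsingular matrix $\widehat K=\diag(\hkap_1,\dots,\hkap_{m+1})$ with $\hkap_1=I$, such that $\tilde Z:=\widehat K^T\tilde T_{m+1}\widehat K$ is the matrix of the quadratic form
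\[
\sum_{j=1}^m(x_{j+1}-x_j)^T\gam_j^{-1}(x_{j+1}-x_j).
\]
The blocks $\gam_j$ and $\hkap_j$ do not depend on $m$. Put $\hgam_j=\hkap_j^T\hkap_j$ and $\widehat\Gamma=\diag(\hgam_1,\dots,\hgam_{m+1})$. For $W\in\CC^{p\times p}$ let
\[
\Phi_m(W)=E_1^T\big(\tilde Z+s\widehat\Gamma+E_{m+1}WE_{m+1}^T\big)^{-1}E_1 .
\]
Then $\Phi_m(0)=\tF_{m+1}$. For $m\ge1$ we have $\Phi_{m-1}(\gam_m^{-1})=\F_m$, and elimination of the last block gives
\begin{equation}\label{eq:tau}
\Phi_m(W)=\Phi_{m-1}(\tau(W)),\qquad \tau(W)=\big(\gam_m+(s\hgam_{m+1}+W)^{-1}\big)^{-1},
\end{equation}
whenever the inverses exist. So $\Phi_m(W)$ is the matrix Stieltjes continued fraction (S-fraction) of \cite{ZDS}, terminated by $W$.

The matrices that produce the same Lanczos output as $A$ form the class
\[
\fA_m=\{A'\in\RR^{n\times n}\ \text{s.p.d.}:\ A'\bQ_m=A\bQ_m\}.
\]
We write $\F[A']=B^T(A'+sI)^{-1}B$.

\begin{lemma}\label{lem:values}
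Let $s\in\Cc$. For each $A'\in\fA_m$ there is $W\in\fS_s$ with $\F[A']=\Phi_m(W)$. If $n\ge(m+2)p$, every $W\in\fS_s$ occurs in this way.
\end{lemma}

\begin{proof}
Complete $\bQ_{m+1}$ by $Q_\perp$ to an orthogonal matrix and put $P=[\bQ_{m+1}\widehat K,\,Q_\perp]$. Then $P^TP=\diag(\widehat\Gamma,I)$, $P^TB=E_1$, and
\begin{equation}\label{eq:S}
P^TA'P=\diag(\tilde Z,0)+\diag(0_{mp},S).
\end{equation}
The Schur complement of the leading $mp\times mp$ block of $\tilde Z$ is zero. Hence $S$ is the corresponding Schur complement in $P^TA'P$, and $A'\mapsto S$ is a bijection from $\fA_m$ onto the s.p.d. matrices of order $n-mp$. Partition $S$ with $S_{11}\in\RR^{p\times p}$. Eliminating the coordinates of $Q_\perp$ gives $\F[A']=\Phi_m(\cW(S,s))$, where
\begin{equation}\label{eq:W}
\cW(S,s):=S_{11}-S_{12}(S_{22}+sI)^{-1}S_{21}=(S_{11}-S_{12}S_{22}^{-1}S_{21})+S_{12}f(S_{22})S_{21}
\end{equation}
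and
\begin{equation}\label{eq:f}
f(\lambda)=\frac1\lambda-\frac1{\lambda+s}=\frac{|s|^2/\lambda+s}{|\lambda+s|^2}.
\end{equation}
Thus $\cW(S,s)\in\fS_s$.

Conversely, let $n\ge(m+2)p$ and $W=W_0+sW_1\in\fS_s$. Take
\[
S_{22}=\lambda I,\qquad S_{12}=|\lambda+s|\,[W_1^{1/2},0],\qquad S_{11}=W_0-\frac{|s|^2}{\lambda}W_1+\frac1\lambda S_{12}S_{21}.
\]
For large $\lambda$ the matrix $S$ is s.p.d., and $\cW(S,s)=W$.
\end{proof}

To make the dependence on $W$ explicit, define $\cU_1,\dots,\cU_{m+1}$ and $\cV_1,\dots,\cV_{m+1}$ by
\begin{equation}\label{eq:rec}
\cU_1=I,\qquad \cV_0=0,\qquad \cV_j=\cV_{j-1}+s\hgam_j\cU_j,\qquad \cU_{j+1}=\cU_j+\gam_j\cV_j,
\end{equation}
and put
\[
\cP_m=\sum_{j=1}^m\cV_j^H\gam_j\cV_j,\qquad \cM_m=\sum_{j=1}^{m+1}\cU_j^H\hgam_j\cU_j,\qquad \cH_m=\cP_m+s\cM_m .
\]

\begin{lemma}\label{lem:energy}
For $s\in\Cc$ all $\cU_j$ and $\cV_j$, $1\le j\le m+1$, are nonsingular. Write $U=\cU_{m+1}$, $V=\cV_{m+1}$ and $R=VU^{-1}$. Then $R$ is symmetric,
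\begin{equation}\label{eq:energy}
U^HRU=U^HV=\cH_m,
\end{equation}
and $y^HRy\in\Sigma_s\setminus\{0\}$ for $y\ne0$. Whenever $R+W$ is nonsingular,
\begin{equation}\label{eq:Phi}
\Phi_m(W)=\F_m+U^{-1}(R+W)^{-1}U^{-T}.
\end{equation}
In particular, $\tF_{m+1}-\F_m=(U^TV)^{-1}$.
\end{lemma}

\begin{proof}
Let $Y=[\cU_1;\dots;\cU_{m+1}]$ and $M=\tilde Z+s\widehat\Gamma$. For $j\le m$, block row $j$ of $MY$ is $\cV_{j-1}-\cV_j+s\hgam_j\cU_j=0$. The last block row is $\cV_m+s\hgam_{m+1}U=V$. Therefore $U^HV=Y^HMY=\cH_m$, and $U^TV=Y^TMY$ is symmetric. Since $\cM_m\ge I$, we have $v^H\cH_mv\in\Sigma_s\setminus\{0\}$ for $v\ne0$. So $U$ and $V$ are nonsingular, and the claims about $R$ follow. The same argument applies to the smaller indices.

For $m=0$, \eqref{eq:Phi} is immediate. For $m\ge1$, partition $M$ with leading block $M_{11}$ of order $mp$, so that $E_1^TM_{11}^{-1}E_1=\F_m$. From $MY=E_{m+1}V$ and $\cU_1=I$ we read off
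\[
E_1^TM_{11}^{-1}M_{12}=-U^{-1},\qquad M_{22}-M_{21}M_{11}^{-1}M_{12}=R .
\]
Block inversion of $M+E_{m+1}WE_{m+1}^T$ now gives \eqref{eq:Phi}.
\end{proof}

\section{Monotone two-sided bounds at complex shifts}\label{sec:two}

We need the standard Cayley transform in the following form.

\begin{lemma}\label{lem:ball}
Let $R\in\CC^{p\times p}$ be symmetric, $|\omega|=1$ and $N:=\re(\omega R)>0$. If $W$ is symmetric and $\re(\omega W)\ge0$, then
\[
(R+W)^{-1}=\frac\omega2\,N^{-1/2}(I+K)N^{-1/2}\qquad\text{with } K=K^T,\ \|K\|\le1 .
\]
The matrices $W$ with $\re(\omega W)>0$ correspond bijectively to the symmetric $K$ with $\|K\|<1$.
\end{lemma}

\begin{proof}
The matrix $X=\omega N^{-1/2}(R+W)N^{-1/2}$ has $\re X\ge I$, so it is nonsingular. For $K=2X^{-1}-I$ we have
\[
X^H(I-K^HK)X=4(\re X-I)=4N^{-1/2}\re(\omega W)N^{-1/2}.
\]
The inverse correspondence is $X=2(I+K)^{-1}$.
\end{proof}

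Take $U,R$ from Lemma~\ref{lem:energy} and $N=\re(\omega R)$. By \eqref{eq:energy},
\begin{equation}\label{eq:N}
U^HNU=\re(\omega)\,\cP_m+\re(\omega s)\,\cM_m .
\end{equation}
Whenever this matrix is positive definite we define a center and a diameter matrix,
\begin{equation}\label{eq:G}
\cG_m^\omega=\F_m+\frac\omega2\,U^{-1}N^{-1}U^{-T},\qquad \cD_m^\omega=(U^HNU)^{-1},
\end{equation}
and two real quadratic forms on $\CC^p\cong\RR^{2p}$,
\[
q_m^\pm(u)=\re(u^T\cG_m^\omega u)\pm\tfrac12\,u^T\cD_m^\omega\bar u .
\]

\begin{theorem}\label{thm:chain}
Let $s\in\Cc$ and $m\ge1$. Let $|\omega|=1$, $\re\omega>0$ and $\re(\omega s)>0$; for instance, $\omega=e^{-\imath(\arg s)/2}$. Then for all nonzero $u\in\CC^p$
\[
q_{m-1}^-(u)<q_m^-(u)<\re\big(u^T\F(s)u\big)<q_m^+(u)<q_{m-1}^+(u).
\]
\end{theorem}

\begin{proof}
Let $\fD=\{W=W^T:\re(\omega W)>0\}$. By \eqref{eq:Phi} and Lemma~\ref{lem:ball},
\[
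u^T\Phi_m(W)u=u^T\cG_m^\omega u+\frac\omega2\,x^TKx,\qquad x=N^{-1/2}U^{-T}u,\qquad \|x\|^2=u^T\cD_m^\omega\bar u .
\]
As $W$ runs through $\fD$, the number $x^TKx$ fills the open disk of radius $\|x\|^2$, as the choice $K=z\bar x\bar x^T/\|x\|^2$ with $|z|<1$ shows. Hence $W\mapsto\re(u^T\Phi_m(W)u)$ maps $\fD$ onto the open interval $J_m=(q_m^-(u),q_m^+(u))$. Since $\fS_s\subset\fD$, Lemma~\ref{lem:values} gives the two inner inequalities.

For $W\in\fD$, the matrix $X=(s\hgam_{m+1}+W)^{-1}$ belongs to the compact set
\[
\big\{X=X^T:\ \re(\bar\omega X)\ge0,\ \|X\|\le\|\hgam_{m+1}^{-1}\|/\re(\omega s)\big\}.
\]
On this set $\re(\bar\omega(\gam_m+X))>0$, so $X\mapsto(\gam_m+X)^{-1}$ is continuous with values in $\fD$. Thus $\tau(\fD)$ lies in a compact subset of $\fD$. By \eqref{eq:tau}, $J_m$ lies in a compact subset of $J_{m-1}$. This proves the outer inequalities.
\end{proof}

For $s>0$ and $\omega=1$ we have $N=R$, hence $\cD_m^1=\tF_{m+1}-\F_m$ and $\cG_m^1=\hF_m$. For real $u$ this gives $q_m^-(u)=u^T\F_mu$ and $q_m^+(u)=u^T\tF_{m+1}u$, and Theorem~\ref{thm:chain} becomes \eqref{eq:ZDS}.

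\section{Optimal error bounds and optimal averaging}\label{sec:opt}

Each phase $\omega$ in \eqref{eq:G} gives a different enclosure. We now show that one choice of $\omega$ loses nothing in the spectral norm.

\subsection{The diameter of a matrix lens}

The difficulty is the lower bound. The extremal direction of $\cH_m$ is a complex vector, whereas the matrices in $\fA_m$ are real. We build one termination from the real part of that vector and another from its imaginary part, and choose the phase of the vector so that the two contributions add up exactly.

\begin{lemma}\label{lem:key}
Let $s\in\Cc$, let $U\in\CC^{p\times p}$ be nonsingular, and let $R$ be symmetric with $y^HRy\in\Sigma_s\setminus\{0\}$ for all $y\ne0$. Put
\[
\fE=\{U^{-1}(R+W)^{-1}U^{-T}:\ W\in\fS_s\}.
\]
\begin{enumerate}
\item[(a)] The point $h=h_s(U^HRU)$ is nonzero. With $\omega=\bar h/|h|$ we have $N=\re(\omega R)>0$, and $\fE$ lies in the closed ball of radius $1/(2|h|)$ around $\frac\omega2U^{-1}N^{-1}U^{-T}$.
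\item[(b)] The diameter of $\fE$ is $1/|h|$.
\item[(c)] With $\Theta=\re(U^{-H}U^{-1})$, we have $\sup_{X\in\fE}\|X\|=1/c_s(\Theta^{-1/2}R\,\Theta^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every point of $\Omega_s(U^HRU)$ is a sum of two elements of $\Sigma_s$, the first of them nonzero. So $h\neq0$. Since $h$ is the nearest point to the origin of a convex set, $\re(\omega z)\ge|h|$ on that set. This implies
\begin{equation}\label{eq:support}
\re(\omega\sigma)\ge0\quad\text{for all }\sigma\in\Sigma_s,\qquad U^HNU\ge|h|I .
\end{equation}
Thus Lemma~\ref{lem:ball} applies to every $W\in\fS_s$, and the claim follows from
\[
\|U^{-1}N^{-1/2}KN^{-1/2}U^{-T}\|\le\|U^{-1}N^{-1/2}\|^2=\|(U^HNU)^{-1}\|\le1/|h| .
\]

(b) By (a), the diameter is at most $1/|h|$. For the converse, define for $a\in\RR^p$ and $\sigma\in\Sigma_s$
\[
\Xi(a,\sigma)=\frac{aa^T}{a^TRa+\sigma}\quad(a\ne0),\qquad \Xi(0,\sigma)=0 .
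\]
The matrix $U^{-1}\Xi(a,\sigma)U^{-T}$ lies in the closure of $\fE$. Indeed, for $a\ne0$ take
\[
W_t=\sigma\frac{aa^T}{\|a\|^4}+t\Big(I-\frac{aa^T}{\|a\|^2}\Big)+\frac1tI\in\fS_s .
\]
Block inversion in a real orthonormal basis that starts with $a/\|a\|$ shows that $(R+W_t)^{-1}\to\Xi(a,\sigma)$ as $t\to\infty$. For $a=0$ take $W_t=tI$.

Write $h=y^HRy+\sigma$ with $y=Uv$, $\|v\|=1$ and $\sigma\in\Sigma_s$. Since $\re(\omega h)=|h|$, both inequalities in \eqref{eq:support} are attained at $\sigma$ and $v$. Therefore
\begin{equation}\label{eq:eig}
\re(\omega\sigma)=0,\qquad U^HNy=|h|v .
\end{equation}
Split $y=a+\imath b$ with real $a,b$, and put
\[
r_a=a^TRa+\sigma/2,\qquad r_b=b^TRb+\sigma/2 .
\]
As $R$ is symmetric, $r_a+r_b=h$. As $\omega h$ is real, there is a real number $\theta$ with
\[
\omega r_a=a^TNa+\imath\theta,\qquad \omega r_b=b^TNb-\imath\theta .
\]
We are free to replace $v$ by $e^{\imath\varphi}v$. The real number $\theta+a^TNb$ depends continuously on $\varphi$. At $\varphi=\pi/2$ the pair $(a,b)$ has become $(-b,a)$, so both $\theta$ and $a^TNb$ have changed sign. We can therefore choose the phase so that $\theta=-a^TNb$. With this choice
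\begin{equation}\label{eq:phase}
a^TN\bar y=\omega r_a,\qquad b^TN\bar y=-\imath\,\omega r_b .
\end{equation}
By \eqref{eq:eig}, $U^{-T}\bar v=N\bar y/|h|$. Hence
\[
v^HU^{-1}\big[\Xi(a,\tfrac\sigma2)-\Xi(b,\tfrac\sigma2)\big]U^{-T}\bar v=\frac{\omega^2r_a+\omega^2r_b}{|h|^2}=\frac{\omega}{|h|}.
\]
This also holds if $a=0$ or $b=0$, because then \eqref{eq:phase} gives $r_a=0$ or $r_b=0$, respectively. So two points of the closure of $\fE$ are at distance at least $1/|h|$.

(c) For real $x$ we have $x^T\Theta x=\|U^{-1}x\|^2$, so $\Theta$ is s.p.d. Let $h',\omega',N'$ be the quantities of part (a) with $\Theta^{-1/2}$ in place of $U$. By \eqref{eq:support}, $N'\ge|h'|\Theta$, and Lemma~\ref{lem:ball} applies with $\omega'$ to every $W\in\fS_s$.

By the Takagi factorization, a symmetric matrix $X$ has $\|X\|=\max_{\|u\|=1}|u^TXu|$. Let $\|u\|=1$ and $w=U^{-T}u$. Choose the phase of $u$ so that $w^TN'^{-1}w\ge0$, and put $\xi=\re w$. Lemma~\ref{lem:ball} gives
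\[
|w^T(R+W)^{-1}w|\le\tfrac12\big(w^TN'^{-1}w+w^HN'^{-1}w\big)=\xi^TN'^{-1}\xi\le\frac{\xi^T\Theta^{-1}\xi}{|h'|}.
\]
For every real $x$ we have $(x^T\xi)^2\le|u^TU^{-1}x|^2\le x^T\Theta x$. Therefore $\xi^T\Theta^{-1}\xi\le1$, and the supremum is at most $1/|h'|$.

As in \eqref{eq:eig}, we can write $h'=y^HRy+\sigma$ with $\sigma\in\Sigma_s$, $y^H\Theta y=1$ and $N'y=|h'|\Theta y$. The real and imaginary parts of $y$ lie in the real kernel of $N'-|h'|\Theta$. On this kernel, the values of the Rayleigh quotient $x^T\im(\omega'R)x/x^T\Theta x$ form an interval. The interval contains $y^H\im(\omega'R)y$, which is a weighted mean of the values at those of $\re y$ and $\im y$ that are nonzero. So there is a real $x$ in the kernel with $x^T\Theta x=1$ and $x^TRx=y^HRy$. Then
\[
\|U^{-1}\Xi(x,\sigma)U^{-T}\|=\frac{\|U^{-1}x\|^2}{|h'|}=\frac1{|h'|}.\qedhere
\]
\end{proof}

\subsection{The optimal rule and its error}

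With $U,R$ from Lemma~\ref{lem:energy} and $\Theta=\re(U^{-H}U^{-1})$, define
\begin{equation}\label{eq:defs}
d_m=\frac1{c_s(\cH_m)},\qquad
\omega_m=d_m\,\overline{h_s(\cH_m)},\qquad
\cG_m=\cG_m^{\omega_m},\qquad
\eta_m=\frac1{c_s(\Theta^{-1/2}R\,\Theta^{-1/2})}.
\end{equation}
These quantities depend only on $s$, $T_m$ and $\Be_{m+1}$.

\begin{theorem}\label{thm:main}
Let $s\in\Cc$ and $m\ge1$, and let $\Be_2,\dots,\Be_{m+1}$ be nonsingular.
\begin{enumerate}
\item[(i)] The following error bounds hold:
\[
\|\F(s)-\cG_m(s)\|\le\tfrac12d_m(s),\qquad \|\F(s)-\F_m(s)\|\le\eta_m(s).
\]
\item[(ii)] We have $d_m<d_{m-1}$ and $\frac12d_m\le\eta_m\le d_m$.
\item[(iii)] If $n\ge(m+2)p$, then
\[
\sup_{A',A''\in\fA_m}\|\F[A']-\F[A'']\|=d_m,\qquad
\sup_{A'\in\fA_m}\|\F[A']-\F_m\|=\eta_m,
\]
and
\[
\min_{C\in\CC^{p\times p}}\ \sup_{A'\in\fA_m}\|\F[A']-C\|=\tfrac12d_m ,
\]
with the minimum attained at $C=\cG_m$.
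\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:values} and~\ref{lem:energy}, the set $\{\F[A']-\F_m:A'\in\fA_m\}$ is contained in the set $\fE$ of Lemma~\ref{lem:key}, and it equals $\fE$ if $n\ge(m+2)p$. A ball that contains a set of diameter $d_m$ has radius at least $d_m/2$. So (i) and (iii) follow from Lemma~\ref{lem:key}.

The closure of $\fE$ contains $0$, which gives $\eta_m\le d_m\le2\eta_m$. Finally, let $\omega=\omega_{m-1}$. By \eqref{eq:support} and \eqref{eq:N}, the numbers $\re\omega$ and $\re(\omega s)$ are nonnegative and not both zero. Lemma~\ref{lem:energy} gives $\cP_m>\cP_{m-1}$ and $\cM_m>\cM_{m-1}$. Thus
\[
\re(\omega)\cP_m+\re(\omega s)\cM_m>\re(\omega)\cP_{m-1}+\re(\omega s)\cM_{m-1}\ge d_{m-1}^{-1}I .
\]
It follows that $|z|\ge\re(\omega z)>1/d_{m-1}$ on $\Omega_s(\cH_m)$, and so $d_m<d_{m-1}$.
\end{proof}

\begin{remark}
If $s>0$, or if $p=1$ and $\re s\ge0$, then \eqref{eq:defs} reduces to $\cG_m=\hF_m$ and $d_m=\eta_m=\|\tF_{m+1}-\F_m\|$. The second case is the classical bound of \cite{HP66}. The first shows that the arithmetic average of \cite{ZDS} is worst-case optimal at real shifts. The rule $\cG_m$ extends this optimality to $\Cc$.
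\end{remark}

\begin{remark}
No additional operations on vectors of length $n$ are needed. The recurrence \eqref{eq:rec} costs $O(p^3)$ per step and shift. By \eqref{eq:support} and $|z|\ge\re(\omega z)$,
\[
d_m^{-1}=\max\big\{\lambda_{\min}\big(\re(\omega)\cP_m+\re(\omega s)\cM_m\big):\ |\omega|=1,\ \re\omega\ge0,\ \re(\omega s)\ge0\big\},
\]
which is a maximization over one angle. It need not be carried out exactly. By Lemma~\ref{lem:ball}, every feasible $\omega$ with a positive value gives the valid bound $\|\F-\cG_m^\omega\|\le\frac12\|\cD_m^\omega\|$.
\end{remark}

\subsection{Comparison with residual bounds and convergence}

Let $\delta(s)$ be the distance from $-s$ to $[0,\infty)$, let $C_m$ be the Chebyshev polynomial of degree $m$, and let ${\rm res}_m=B-(A+sI)\bQ_m(T_m+sI)^{-1}E_1$. When the spectrum is only known to lie in $[0,\infty)$, the residual estimate behind \cite[Section~2.1]{XC24} reads $\|\F-\F_m\|\le\|{\rm res}_m\|^2/\delta(s)$. Our bounds are always strictly smaller, and they converge geometrically.

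\begin{corollary}\label{cor:res}
For $s\in\Cc$ and $m\ge1$,
\[
d_m<\frac{\|{\rm res}_m\|^2}{\delta(s)}\qquad\text{and}\qquad d_m\le\frac1{\delta(s)\,\big|C_m(1+2s/\|A\|)\big|^2}.
\]
\end{corollary}

\begin{proof}
Each point of $\Omega_s(\cH_m)$ has the form $t_0+t_1s$ with $t_0\ge0$ and $t_1\ge\lambda_{\min}(\cM_m)$. Hence $d_m\le\|\cM_m^{-1}\|/\delta(s)$. With $Y$ from the proof of Lemma~\ref{lem:energy}, the block $\bm Y=\bQ_{m+1}\widehat KY$ satisfies
\[
\bQ_m^T(A+sI)\bm Y=0,\qquad B^T\bm Y=I,\qquad \bm Y^H\bm Y=\cM_m .
\]
Thus $\bm Y^T{\rm res}_m=I$. The columns of the residual lie in the range of $Q_{m+1}$, so ${\rm res}_m=Q_{m+1}(\hkap_{m+1}U)^{-T}$. This gives $\|{\rm res}_m\|^2=\|(U^H\hgam_{m+1}U)^{-1}\|>\|\cM_m^{-1}\|$.

For a polynomial $\pi$ of degree at most $m$, division by $\lambda+s$ shows that $B^T\pi(A)\bm Y=\pi(-s)I$. Therefore $\|\pi(A)\|^2\cM_m\ge|\pi(-s)|^2I$. Take $\pi(\lambda)=C_m(1-2\lambda/\|A\|)$.
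\end{proof}

The proof shows that the residual estimate keeps only the last of the $2m+1$ terms of $\cH_m$.

\section{The Gauss and Gauss-Radau rules at nonreal shifts}\label{sec:GR}

\subsection{Counterexamples in the spectral norm}

A nonzero complex vector $z$ can satisfy $z^Tz=0$. If the residual is dominated by such a vector, the quadrature rules can stagnate at a wrong value.

\begin{theorem}\label{thm:counter}
Let $p=2$, $s\in\CC\setminus\RR$, $C>0$ and $k\ge3$. Each of the following holds for some s.p.d. $A$ and some $B$, with no deflation in the steps involved.
\begin{enumerate}
\item[(i)] For all $3\le m\le k$,
\[
\|\F(s)-\F_m(s)\|>C\big(\|\tF_m(s)-\F_m(s)\|+\|\tF_{m+1}(s)-\F_m(s)\|\big).
\]
\item[(ii)] $\|\F(s)-\F_3(s)\|>C\,\|\F(s)-\F_2(s)\|$ and $\|\F(s)-\tF_4(s)\|>C\,\|\F(s)-\tF_3(s)\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
After scaling and conjugation we may assume $|s|=1$ and $\im s>0$. Let $B=E_1$, and let $A$ be block tridiagonal with
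\[
\Al_1=I,\quad \Be_2=\begin{pmatrix}\epsilon&0\\0&\epsilon^2\end{pmatrix},\quad
\Al_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad
\Be_3=\epsilon\begin{pmatrix}1&2+\re s\\0&\im s\end{pmatrix}.
\]
The trailing part of $A$, which starts with $\Al_3$, is a fixed s.p.d. block tridiagonal matrix $T'$ chosen below. For small $\epsilon>0$ the matrix $A$ is s.p.d., and the Lanczos algorithm returns its blocks.

Put $z=(1,\imath)^T$. We have
\[
(\Al_2+sI)^{-1}e_1=\frac{(2+s,-1)^T}{(1+s)(3+s)},\qquad \Be_3(2+s,-1)^T=\imath\epsilon\,(\im s)\,z .
\]
Consequently, as $\epsilon\to0$,
\[
X:=\Be_3E_2^T(T_2+sI)^{-1}E_1=\epsilon^2\nu\,ze_1^T+O(\epsilon^3),\qquad \nu=\frac{-\imath\im s}{(1+s)^2(3+s)}\ne0 .
\]
Primes will denote quantities that belong to the pair $(T',E_1)$. For $j\ge3$, the trailing parts of $A$, $T_j$ and $\tilde T_j$ are $T'$, $T'_{j-2}$ and $\tilde T'_{j-2}+O(\epsilon^2)$. Eliminating the first two block rows of the shifted matrices changes these parts by $O(\epsilon^2)$. Thus each of $\F$, $\F_j$ and $\tF_j$ has the form
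\begin{equation}\label{eq:exp}
\F_2+X^T\big(\Psi+O(\epsilon^2)\big)X=\F_2+\epsilon^4\nu^2(z^T\Psi z)\,e_1e_1^T+O(\epsilon^5),
\end{equation}
with $\Psi=\F'$, $\F'_{j-2}$ and $\tF'_{j-2}$, respectively. All blocks of $T'$ will be diagonal. Then so is $\Psi$, and $z^T\Psi z=\Psi_{11}-\Psi_{22}$.

(i) Let $T'$ have the $k-1$ diagonal blocks $3I,\dots,3I,\diag(3,4)$ and off-diagonal blocks $I$. The rules $\F_3,\dots,\F_k$ and $\tF_3,\dots,\tF_{k+1}$ do not involve the last diagonal block, so for them $\Psi$ is a multiple of $I$. By \eqref{eq:exp} they all equal $\F_2+O(\epsilon^5)$. The diagonal entries of $\F'$ come from one scalar S-fraction with two different terminations, so they differ by \eqref{eq:Phi}. Hence $\|\F-\F_m\|$ is of exact order $\epsilon^4$ for $3\le m\le k$.

(ii) Let $T'$ have the blocks $\Al_3=\diag(5,6)$, $\Be_4=\diag(|1+s|,|2+s|)$ and $\Al_4=\diag(1,2)$. It is s.p.d. because $|1+s|^2<5$ and $|2+s|^2<12$. Direct calculation gives $\F'=(4+s-\bar s)^{-1}I$ and $\tF'_1=s^{-1}I$. So $\F$ and $\tF_3$ equal $\F_2+O(\epsilon^5)$. On the other hand,
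\[
\F_1'=(\Al_3+sI)^{-1},\qquad \tF_2'=\Big(sI+\big(\Al_3^{-1}+s^{-1}\Be_4^2\Al_3^{-2}\big)^{-1}\Big)^{-1}.
\]
Both have unequal diagonal entries. For $\tF_2'$ this follows from the linear independence of $1$ and $s^{-1}$ over $\RR$. Hence $\|\F-\F_3\|$ and $\|\F-\tF_4\|$ are of exact order $\epsilon^4$.

In both cases the claim holds for sufficiently small $\epsilon$.
\end{proof}

\subsection{Monotonicity in the closed right half-plane}

Write $M_1\prec M_2$ if $M_2$ is nonsingular and all eigenvalues of $M_2^{-1}M_1$ have modulus less than one. For s.p.d. matrices this means $M_1<M_2$, and for $p=1$ it means $|M_1|<|M_2|$. In general it implies $|\det M_1|<|\det M_2|$. In this sense the behavior observed in \cite{ZDS} at imaginary shifts holds for every block size.

\begin{proposition}\label{prop:pencil}
If $\re s\ge0$, $s\ne0$ and $m\ge1$, then
\begin{enumerate}
\item[(i)] $\F-\F_m\prec\tF_{m+1}-\F_m$ and $\F-\hF_m\prec\frac12(\tF_{m+1}-\F_m)$;
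\item[(ii)] $\F-\F_m\prec\F-\F_{m-1}$;
\item[(iii)] $\tF_{m+1}-\F\prec\tF_m-\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
The sector $\Sigma_s$ now lies in a closed quadrant of the right half-plane. If the numerical range of $M$ lies in $\Sigma_s\setminus\{0\}$, then $M$ is nonsingular, and the numerical range of $sM^{-1}$ lies there too. This property is also preserved by sums, which justifies all inverses below.

(i) Write $\F=\Phi_m(W)$ with $W\in\fS_s$. By \eqref{eq:Phi}, the matrix $(\tF_{m+1}-\F_m)^{-1}(\F-\F_m)$ is similar to $R(R+W)^{-1}$. Each eigenvalue therefore has the form $\lambda=r/(r+w)$, where $r=y^HRy$ and $w=y^HWy$ for some $y\ne0$. Since $\cP_m>0$ and $W_0>0$, both $r$ and $w$ are of the form $t_0+t_1s$ with $t_0>0$ and $t_1\ge0$. So $\re(r\bar w)>0$, and $|2\lambda-1|=|r-w|/|r+w|<1$. This gives both claims.

(ii) For the rest of the proof, $U,V,R$ and the matrix $S$ of \eqref{eq:S} for $A$ refer to step $m-1$. Then $\F=\Phi_{m-1}(W)$ with $W=\cW(S,s)$, and $\F_m=\Phi_{m-1}(S_{11})$. By \eqref{eq:Phi}, the matrix $(\F-\F_{m-1})^{-1}(\F-\F_m)$ is similar to $(S_{11}-W)(R+S_{11})^{-1}$. Its eigenvalues have modulus less than one because, for $y\neq0$,
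\[
|y^H(S_{11}-W)y|\le y^HS_{12}S_{22}^{-1}S_{21}y<y^HS_{11}y\le|y^H(R+S_{11})y| .
\]

(iii) Formula \eqref{eq:Phi} can be written as $\tF_m-\Phi_{m-1}(W)=V^{-1}(R^{-1}+W^{-1})^{-1}V^{-T}$. Let $\F=\Phi_m(W')$ with $W'\in\fS_s$, and put
\[
\hgam=\hgam_{m+1},\qquad J=R^{-1}+\gam_m,\qquad X=(s\hgam+W')^{-1},\qquad X_0=(s\hgam)^{-1}.
\]
By \eqref{eq:tau}, $\tF_m-\F=V^{-1}(J+X)^{-1}V^{-T}$ and $\tF_m-\tF_{m+1}=V^{-1}(J+X_0)^{-1}V^{-T}$. So $(\tF_m-\F)^{-1}(\tF_{m+1}-\F)$ is similar to $(X_0-X)(J+X_0)^{-1}$. Now $s(X_0-X)=(\hgam+s\hgam W'^{-1}\hgam)^{-1}$ is the inverse of a matrix whose Hermitian part is at least $\hgam$. Also $y^H(sJ)y\in\Sigma_s\setminus\{0\}$ for $y\ne0$. Hence
\[
|s\,y^H(X_0-X)y|\le y^H\hgam^{-1}y<|s\,y^H(J+X_0)y| ,
\]
and again all eigenvalues have modulus less than one.
\end{proof}

\section{Conclusions}

The monotone bounds \eqref{eq:ZDS} extend to the whole cut plane once the bilinear quantity $U^TV$ is replaced by the sesquilinear quantity $U^HV$. With the right phase, and for $n\ge(m+2)p$, the resulting rule and error bound are worst-case optimal among all that use only the Lanczos output and the positive definiteness of $A$. At real shifts they reduce to the average and the difference of the Gauss and Gauss-Radau rules. At nonreal shifts that difference is not a guaranteed error bound for block problems, and $\eta_m$ is its sharp replacement. Our analysis does not cover deflation or rounding errors, and for a particular matrix the error may be well below the worst case.

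\appendix

\section{Optimal averaging with a known spectral interval}\label{sec:app}

The nearly extremal matrices behind Theorem~\ref{thm:main} can have large norm. If a bound $L>\|A\|$ is known, the relevant class is $\fA_m^L=\{A'\in\fA_m:A'<LI\}$. Lemma~\ref{lem:key} solves this problem as well.

Let $\Delta$ be the Schur complement of the leading $mp\times mp$ block of $L\widehat\Gamma-\tilde Z$. It is s.p.d., since $\tilde T_{m+1}\le\bQ_{m+1}^TA\bQ_{m+1}<LI$. With $U,V,R$ from Lemma~\ref{lem:energy}, put
\[
\zeta=\frac{sL}{s+L},\qquad U_L=U+\Delta^{-1}V=\Delta^{-1}(R+\Delta)U,\qquad R_L=\Delta-\Delta(R+\Delta)^{-1}\Delta .
\]
Then $R_LU_L=V$, and $\zeta\in\Cc$ because $\zeta^{-1}=s^{-1}+L^{-1}$.

\begin{proposition}\label{prop:L}
Let $s\in\Cc$, $L>\|A\|$ and $h=h_\zeta(\cH_m+V^H\Delta^{-1}V)$. Then $h\neq0$. With $\omega=\bar h/|h|$, the rule
\[
\cG_{m,L}=\Phi_m(\Delta)+\frac\omega2\,U_L^{-1}\big(\re(\omega R_L)\big)^{-1}U_L^{-T}
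\]
satisfies $\|\F[A']-\cG_{m,L}\|\le1/(2|h|)$ for all $A'\in\fA_m^L$. If $n\ge(m+2)p$, the set $\{\F[A']:A'\in\fA_m^L\}$ has diameter $1/|h|$, so the rule and the bound are optimal.
\end{proposition}

\begin{proof}
By \eqref{eq:S}, $A'<LI$ holds exactly when $S<\diag(\Delta,LI)$. Equivalently, $S^{-1}=\diag(\Delta^{-1},L^{-1}I)+S'^{-1}$ with an arbitrary s.p.d. matrix $S'$. The matrix $\cW(S,s)^{-1}$ is the leading block of $(S+s\diag(0_p,I))^{-1}$, so the Woodbury formula gives $\cW(S,s)^{-1}=\cW(S^{-1},s^{-1})$. It follows that
\[
\cW(S,s)^{-1}=\Delta^{-1}+\cW(S',\zeta)^{-1}.
\]
By the proof of Lemma~\ref{lem:values}, the terminations that arise from $\fA_m^L$ thus have the form
\[
W=(\Delta^{-1}+W'^{-1})^{-1}=\Delta-\Delta(\Delta+W')^{-1}\Delta,\qquad W'\in\fS_\zeta,
\]
and every $W'\in\fS_\zeta$ occurs if $n\ge(m+2)p$.

Next we check that $R_L$ satisfies the hypothesis of Lemma~\ref{lem:key} for the sector $\Sigma_\zeta$. The matrix $Z_L=\tilde Z+E_{m+1}\Delta E_{m+1}^T$ satisfies $0<Z_L\le L\widehat\Gamma$. The last diagonal blocks of $Z_L^{-1}$ and $(Z_L+s\widehat\Gamma)^{-1}$ are $\Delta^{-1}$ and $(R+\Delta)^{-1}$. Diagonalizing the pencil $(Z_L,\widehat\Gamma)$ therefore gives
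\[
R_L=\sum_kf(\lambda_k)\,w_kw_k^T ,
\]
with $f$ from \eqref{eq:f}, eigenvalues $\lambda_k\in(0,L]$, and real vectors $w_k$ that span $\RR^p$. For $0<\lambda\le L$ we have
\[
f(\lambda)=\lambda^{-2}\big(\lambda^{-1}-L^{-1}+\zeta^{-1}\big)^{-1}\in\Sigma_\zeta\setminus\{0\}.
\]
Hence $y^HR_Ly\in\Sigma_\zeta\setminus\{0\}$ for $y\neq0$.

A second use of the Woodbury formula turns \eqref{eq:Phi} into
\[
\Phi_m(W)=\Phi_m(\Delta)+U_L^{-1}(R_L+W')^{-1}U_L^{-T}.
\]
Since $U_L^HR_LU_L=U_L^HV=\cH_m+V^H\Delta^{-1}V$, the claims follow from parts (a) and (b) of Lemma~\ref{lem:key}, applied to $\zeta$, $U_L$ and $R_L$.
\end{proof}

A known lower bound $0<\ell<\lambda_{\min}(A)$ is included by replacing $A$, $s$ and $L$ with $A-\ell I$, $s+\ell$ and $L-\ell$.

\end{document}
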